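\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\title{The oracle complexity of robust learning\\ with Lipschitz and convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider linear prediction with a Lipschitz convex loss and an arbitrary regularization norm, under a local Bernstein condition and a sparsity equation. From $N$ observations of which $K$ are outliers, minmax median-of-means estimators reach a squared error of order $W^2/N$ with probability $1-e^{-K}$, where $W\ge\sqrt K$ bounds a local complexity. We determine how much of this guarantee is available to an algorithm that accesses the norm only by solving $Q$ convex programs. Given a known bound on the covariance and $Q$ above a fixed polynomial, a proximal filtering algorithm loses a factor $1+K/\log Q$ when the design has two moments, and a factor $1+K^2\log(eN/K)/(N\log Q)$ when it is subgaussian. Both factors are optimal up to constants, in the worst case over norms in dimension polynomial in $N$, as long as the error is below a constant. The lower bounds use no hardness conjecture. Thus the full guarantee takes $e^{\Theta(K)}$ convex programs under two moments, even when no outlier is present. In particular, the median-block descent--ascent algorithm proposed for these estimators does not inherit their guarantee. We also prove that the version with an exact ascent step converges geometrically, without knowledge of the covariance.
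\end{abstract}

\section{Introduction}

A regularized empirical risk minimizer (RERM) with a convex loss is the solution of one convex program, whatever the regularization norm. Proximal methods solve this program using nothing about the norm beyond its proximal operator. However, a single corrupted input can ruin the solution, and heavy-tailed inputs spoil its deviation bounds.

Chinot, Lecu\'e and Lerasle \cite{CLL} showed that both defects can be removed for every Lipschitz convex loss and every norm. Their minmax median-of-means (MOM) estimator, which follows \cite{LL,LMreg}, tolerates $K$ outliers and has confidence $1-e^{-K}$ at the price of an additive term $K/N$ in the rate. It is defined by a problem that is neither convex nor concave. To approximate it, they run a proximal descent--ascent on the median block, propose this as a general recipe for making descent methods robust, and note that no convergence guarantee is known. This leaves a basic question. Is there any generic way of turning a solver for regularized convex programs into a procedure with the minmax MOM guarantee, and how many times must the solver be called?

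This paper answers the question. Let $W\ge\sqrt K$ bound the complexity of the localized ball of the norm, so that the minmax MOM squared error is of order $W^2/N$. An algorithm may do any computation on the data, but it accesses the norm through at most $Q$ convex programs. The outcome is as follows.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c}
design & squared error with $Q$ programs & programs needed for $W^2/N$\\ \hline
two moments & $\displaystyle\frac{W^2}{N}\Big(1+\frac{K}{\log Q}\Big)$ & $e^{\Theta(K)}$\\
subgaussian & $\displaystyle\frac{W^2}{N}\Big(1+\frac{K^2\log(eN/K)}{N\log Q}\Big)$ & $N^{O(1)}e^{\Theta(K^2\log(eN/K)/N)}$
\end{tabular}
\end{center}

The upper bounds (Theorems~\ref{th:two} and~\ref{th:sg}) hold for every norm, under the local Bernstein condition and the sparsity equation of \cite{CLL}. They require a known bound on the covariance and a budget $Q$ above a fixed polynomial in $K$ or $N$. They are achieved by one algorithm, which applies the proximal operator to randomly signed sums of the inputs, lowers the weights of the points that are large in the resulting direction, and ends with a weighted RERM.

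The lower bounds (Theorems~\ref{th:lowsg} and~\ref{th:lowtwo}) match whenever the second term in the bracket exceeds an absolute constant and the error is below a constant. They are unconditional. They are worst-case over norms and distributions, in dimension of order $N^4$, and make no claim about algorithms designed for one given norm such as the $\ell_1$ norm. Three consequences stand out.
\begin{itemize}
\item With a subgaussian design, polynomially many programs absorb $\min(W^2,\sqrt N)$ outliers at no cost, for every norm. The exponent $1/2$ cannot be increased.
\item With two moments, the difficulty does not need outliers. Keeping the minmax MOM bound with failure probability $\delta$ can require $(1/\delta)^{c}$ programs on clean i.i.d.\ data.
\item For logistic regression with a Gaussian design and an explicit norm, the algorithm of \cite{CLL} has a constant error for $e^{N^{0.7}/C}$ iterations, while the estimator it is meant to compute is consistent (Corollary~\ref{cor:fail}).
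\end{itemize}
The obstruction lies in the ascent step. Theorem~\ref{th:br} shows that, when this step is solved exactly, iterating it converges geometrically to a point with the minmax MOM guarantee.

Efficient robust procedures have so far been of two kinds. Those of the first kind use a particular geometry. In Euclidean spaces, subgaussian deviations are reachable in polynomial time \cite{Hop,CFB}. For sparse models, semidefinite filters give the term $K/N$ once $N$ exceeds the square of the sparsity \cite{BDLS,SF}, and coordinatewise methods work with fewer observations and fewer outliers \cite{LLC,MG}. The method of \cite{SCV} covers the norms for which quadratic forms can be approximately maximized. Procedures of the second kind are generic. They solve one problem on each of about $K$ blocks and combine the solutions \cite{NY,Min,HS}, so they pay the rate of a sample of size $N/K$. For general norms, the statistically optimal mean estimators of \cite{LMnorm,DL} come without an efficient algorithm. Known obstructions concern the sparse problem and hold either for statistical queries \cite{DKS} or under variants of the planted clique conjecture \cite{BB}. To our knowledge, no matching bounds were known for general norms.

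Several ingredients are borrowed. The weight update is the filter of \cite{DKKLMS}, the property it enforces is a form of resilience \cite{SCV}, and filtering the inputs before minimizing a Lipschitz loss is the strategy of \cite{PJL}. Searching a convex body along random directions, and hiding a spike in it to defeat such a search, are classical in the oracle theory of convex bodies \cite{Bri,KN}. What is specific here is that the hidden direction is the regression vector itself. The data are correlated with it, and clean data reveal it in one call. The proofs identify exactly when $K$ rows can cancel this correlation in all the queries at once.

The paper is organized as follows. Section~\ref{sec:set} sets up the model. Section~\ref{sec:up} presents the filtering algorithm, Section~\ref{sec:br} the exact ascent scheme and Section~\ref{sec:low} the lower bounds. Applications are given in Section~\ref{sec:app}. All proofs are in Sections~\ref{sec:pup}--\ref{sec:plow}.

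\section{Mathematical background and notations}\label{sec:set}

Let $Z=(X,Y)$ have distribution $P$ on $\R^p\times\R$. For a loss $\ell$ and $t\in\R^p$, let $\ell_t(Z)=\ell(\inr{X,t},Y)$. We assume that the risk $P\ell_t$ is finite and has a minimizer $t^*$, and write $\cL_t=\ell_t-\ell_{t^*}$. The Euclidean norm is denoted by $|\cdot|$, the regularization norm by $\|\cdot\|$ and its subdifferential at $t$ by $\partial\|\cdot\|(t)$. The proximal operator is
\[
\prox_{\mu\|\cdot\|}(z)=\arg\min_{v}\ \tfrac12|v-z|^2+\mu\|v\| .
\]
The $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants whose values may vary.

\begin{Definition}\label{def:call}
A \textbf{call} submits a closed proper convex function $g:\R^p\to\R\cup\{+\infty\}$ that is bounded from below. The \textbf{solver} returns a minimizer $t$ of $g+\|\cdot\|$, together with a certificate $z\in\partial\|\cdot\|(t)$ such that $-z\in\partial g(t)$. It may break ties arbitrarily. A \textbf{$Q$-call algorithm} is a randomized procedure which sees the data and the loss, makes at most $Q$ adaptive calls, and has no other access to the norm.
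\end{Definition}

One call can evaluate the norm, evaluate a proximal operator, or solve a whole weighted RERM problem with any convex nonnegative loss and any regularization parameter. Computations between calls are free in the lower bounds. In Section~\ref{sec:up}, they take $O(Np)$ operations per call.

\section{Proximal filtering with Lipschitz and convex loss functions}\label{sec:up}

\subsection{Main assumptions}

Throughout the paper, $K\ge1$ is an integer.

\begin{Assumption}\label{a:data}
The dataset $(Z_i)_{i\le N}$, $Z_i=(X_i,Y_i)$, is obtained from an i.i.d.\ sample $(Z_i^\circ)_{i\le N}$ of $P$ by replacing at most $K$ points arbitrarily.
\end{Assumption}

\begin{Assumption}\label{a:loss}
For every $y$, the function $\ell(\cdot,y)$ is nonnegative, convex and $L$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{a:cov}
For every $h\in\R^p$, $\E\inr{X,h}^2\le|h|^2$.
\end{Assumption}

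This covers the isotropic designs used in all the applications of \cite{CLL}, and any known covariance after a change of variables. The next assumption gathers the sparsity equation of \cite{LecMen} and the local Bernstein condition of \cite{CLL}.

\begin{Assumption}\label{a:bern}
The numbers $A,\rho,r>0$ satisfy the following.
\begin{itemize}
\item[a)] If $\|h\|=\rho$ and $|h|\le r$, there exist $v$ with $\|v-t^*\|\le\rho/20$ and $z\in\partial\|\cdot\|(v)$ such that $\inr{z,h}\ge4\rho/5$.
\item[b)] If $\|h\|\le\rho$ and $|h|=r$, then $r^2\le A\,P\cL_{t^*+h}$.
\end{itemize}
\end{Assumption}

The complexity is measured on the normalized local set
\[
T=\{h\in\R^p:\ |h|\le1,\ \|h\|\le\rho/r\}.
\]

\begin{Assumption}\label{a:rad}
The number $W$ satisfies $W\ge\sqrt K$ and $\E\sup_{h\in T}\sum_{i\le N}\sigma_i\inr{X_i^\circ,h}\le W\sqrt N$.
\end{Assumption}

We write $R=W\sqrt N$. In these notations, and up to doubling $\rho$ in the assumptions, \cite[Theorem~2]{CLL} says that the minmax MOM estimator has error at most $r$ as soon as $r\ge CAL\,W/\sqrt N$. This is our benchmark. The last assumption is used only in Theorem~\ref{th:sg}.

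\begin{Assumption}\label{a:sg}
For some $L_0\ge1$ and every $h$, $\|\inr{X,h}\|_{\psi_2}\le L_0|h|$. Moreover, the Gaussian mean width of $T$ is at most $W$.
\end{Assumption}

\subsection{Definition of the algorithm}

The algorithm has three parameters: a batch size $n\le N$, a level $\tau\ge0$ and a threshold $B>0$.

\medskip
\noindent\textbf{Proximal filter.} Start from $w_1=\dots=w_N=1$ and repeat the following $Q-1$ times.
\begin{enumerate}
\item Draw a uniform subset $I\subset\{1,\dots,N\}$ of size $n$ and fresh signs. Compute
\[
z=\sum_{i\in I}\sigma_iw_iX_i,\qquad v=\prox_{(5Br/\rho)\|\cdot\|}(z),\qquad \hat h=\frac{v}{\max(|v|,\,r\|v\|/\rho)}\in T,
\]
with $\hat h=0$ if $v=0$.
\item Compute the scores $e_i=\mathbf 1_{\{i\in I\}}(|\inr{X_i,\hat h}|-\tau)_+$.
\item If $\sum_iw_ie_i>2B$, replace each $w_i$ by $w_i(1-e_i/e_{\max})$, where $e_{\max}=\max\{e_i:w_i>0\}$.
\end{enumerate}
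Return a minimizer $\hat t$ of $P_w\ell_t+\lambda\|t\|$, where
\[
P_w=\frac{\sum_iw_i\delta_{Z_i}}{\sum_iw_i},\qquad \lambda=\frac{r^2}{2A\rho}.
\]

The value of $\|v\|$ is given by the identity $(5Br/\rho)\|v\|=\inr{z-v,v}$. Hence this is a $Q$-call algorithm.

\subsection{Main theorems for the proximal filter}

The conclusion of the upper bounds is always
\begin{equation}\label{eq:goal}
\|\hat t-t^*\|\le\rho,\qquad|\hat t-t^*|\le r,\qquad P\cL_{\hat t}\le r^2/A .
\end{equation}

\begin{Theorem}\label{th:two}
Grant Assumptions~\ref{a:data}--\ref{a:rad}. Let $K\le N/32$ and $Q\ge(60K)^2$. Run the proximal filter with $n=N$, $\tau=R/K$ and $B=16R$. If
\[
r^2\ge CA^2L^2\,\frac{W^2}{N}\Big(1+\frac K{\log Q}\Big),
\]
then \eqref{eq:goal} holds with probability at least $1-e^{-K}$.
\end{Theorem}

\begin{Theorem}\label{th:sg}
Grant Assumptions~\ref{a:data}--\ref{a:sg}. Let $K\le N/32$ and $Q\ge(10N)^4$. Run the proximal filter with $\tau=0$,
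\[
n=\min\Big\{K,\Big\lfloor\frac{\log Q}{2\log(2eN/K)}\Big\rfloor\Big\},\qquad B=C_0L_0\sqrt n\,\Big(W+\sqrt{n\log(2eN/n)}\Big),
\]
where $C_0$ is a suitable absolute constant. If
\[
r^2\ge CA^2L^2L_0^2\,\frac{W^2}{N}\Big(1+\frac{K^2\log(eN/K)}{N\log Q}\Big),
\]
then \eqref{eq:goal} holds with probability at least $1-e^{-K}$.
\end{Theorem}

\begin{Remark}
The number of calls does not depend on the dimension. Theorem~\ref{th:two} involves only the Rademacher complexity of the full sample. Methods that fit each block separately need the complexity of a sample of size $N/K$, which can be much larger under two moments.
\end{Remark}

\section{Relaxing the knowledge of the covariance}\label{sec:br}

The proximal filter uses the Euclidean norm, whereas the minmax MOM estimator does not. At the exponential end of the trade-off this knowledge is unnecessary. It is enough to iterate the ascent step of the minmax problem, with a quantile in place of the median.

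Fix an integer $J\ge0$ and take $M=\lceil200(K+\log(J+1))\rceil$ disjoint blocks $\cB_1,\dots,\cB_M$ of size $\lfloor N/M\rfloor$. Let $P_{\cB_k}$ be the empirical measure on $\cB_k$ and let $f_k(t)=P_{\cB_k}\ell_t+\lambda\|t\|$, with $\lambda=r^2/(2A\rho)$. From a starting point $t_0$, define
\begin{equation}\label{eq:br}
t_{j+1}\in\arg\max_{t}\ \max_{|S|=\lceil4M/5\rceil}\ \min_{k\in S}\ \big(f_k(t_j)-f_k(t)\big).
\end{equation}
For each set of blocks $S$, the maximization in $t$ is one call.

\begin{Theorem}\label{th:br}
Grant Assumptions~\ref{a:data}--\ref{a:rad}, where $|\cdot|$ may now be any unknown Hilbertian norm on $\R^p$. Assume that $M\le N$, that $t_0-t^*\in3^JrT$ and that
\[
r^2\ge CA^2L^2\,\frac{W^2+\log(J+1)}N .
\]
Then $\hat t=t_{J+1}$ satisfies \eqref{eq:goal} with probability at least $1-e^{-K}$. It is computed with at most $e^{CK}(J+1)^C$ calls.
\end{Theorem}

\section{Lower bounds}\label{sec:low}

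\begin{Definition}
A norm, a loss and a distribution form a \textbf{$W$-admissible instance} if $\E\inr{X,h}^2=|h|^2$ for all $h$, and Assumptions~\ref{a:loss}--\ref{a:rad} hold for every $r\in(0,1/2]$ with $\rho=20r$, $L\le2$ and $A\le A_0$. Here $A_0$ is an absolute constant. We also require Assumption~\ref{a:bern}\,b) on the larger ball $\|h\|\le2\rho$.
\end{Definition}

On such instances, when $W^2\le cN$, the squared error $CW^2/N$ is achievable with probability $1-e^{-K}$, for instance by Theorem~\ref{th:two} with a large $Q$. In the next two theorems, the algorithm may know $K$, $W$ and all the constants.

\begin{Theorem}\label{th:lowsg}
Let $K\le W^2\le cN$, $p\ge CN^4$ and $2\le Q\le e^{cK}$. For every $Q$-call algorithm, there exist a $W$-admissible instance, a solver and a way of replacing at most $K$ points such that, with probability at least $0.9$,
\[
|\hat t-t^*|^2\ge c\min\Big\{1,\ \frac{W^2}N\cdot\frac{K^2\log(eN/K)}{N\log Q}\Big\}.
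\]
The instance is a well-specified logistic regression with a standard Gaussian design and $|t^*|\le1$.
\end{Theorem}

\begin{Theorem}\label{th:lowtwo}
Let $K\le W^2\le cN$, $p\ge CN^4$ and $Q\ge2$. Consider the Huber loss with parameter $2$ and any $Q$-call algorithm.
\begin{itemize}
\item[(i)] If $\log Q\le cK$, there exist a $W$-admissible instance, a solver and a way of replacing at most $K$ points such that, with probability at least $0.9$,
\[
|\hat t-t^*|^2\ge c\min\Big\{1,\ \frac{W^2}N\cdot\frac K{\log Q}\Big\}.
\]
\item[(ii)] Let $H=\log(eW^2/\log Q)$. If $\log Q\le W^2$ and $H\log Q\le cK$, there exist a $W$-admissible instance and a solver such that, on an i.i.d.\ sample with no outlier, with probability at least $e^{-K/2}$,
\[
|\hat t-t^*|^2\ge c\min\Big\{1,\ \frac{W^2}N\cdot\frac K{H\log Q}\Big\}.
\]
\end{itemize}
\end{Theorem}

\begin{Remark}
Take $W^2=K$ and $\log Q\approx\gamma K$ in (ii), for a small constant $\gamma$. The loss factor is of order $1/(\gamma\log(e/\gamma))$, which exceeds any given constant when $\gamma$ is small. Hence, when $K/N$ is small, any algorithm with squared error $O(W^2/N)$ and failure probability $\delta=e^{-K}$ makes at least $(1/\delta)^\gamma$ calls. Here $\gamma$ depends only on the implied constant.
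\end{Remark}

\section{Applications}\label{sec:app}

\subsection{The median-block descent--ascent algorithm}

Algorithm~1 of \cite{CLL} keeps two iterates. At each step it draws a partition of the data, selects the block realizing the median loss difference, and updates both iterates by a proximal gradient step on that block. It makes two calls per iteration. It is also equivariant: rotating the inputs, the starting points and the norm rotates the iterates. This turns Theorem~\ref{th:lowsg} into a statement about one explicit norm.

\begin{Corollary}\label{cor:fail}
Let $K=W^2\le cN$ and $p\ge CN^4$. Let $u$ be the first coordinate vector, and consider the latent Group LASSO norm with groups $\{1\}$ and $\{1,\dots,p\}$,
\[
\|t\|=\inf_{s\in\R}\Big\{|s|+\frac{40\sqrt p}W\,|t-su|\Big\}.
\]
Consider the logistic model with a standard Gaussian design and $t^*=u$. There is a way of replacing at most $K$ points for which the following holds. For any step sizes, regularization parameter and number of blocks, and any rotation-invariant initialization, the output of \cite[Algorithm~1]{CLL} after at most $\frac12\exp(cK^3/N^2)$ iterations satisfies $|\hat t-t^*|\ge1/2$ with probability at least $0.9$.
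\end{Corollary}

For $K\approx N^{0.9}$, the minmax MOM squared error on this instance is $O(N^{-0.1})$, while the algorithm makes no progress for $\exp(N^{0.7}/C)$ iterations.

\subsection{LASSO and Group LASSO}

Let the design be isotropic and subgaussian. For the $\ell_1$ norm and an $s$-sparse $t^*$, Assumption~\ref{a:bern}\,a) holds with $\rho=10\sqrt s\,r$, and one can take $W^2$ of order $s\log(ep/s)$. For the Group LASSO with $d$ groups of equal size, $s$ of them active, the same $\rho$ works with $W^2$ of order $s(p/d+\log d)$. These computations, and sufficient conditions for Assumption~\ref{a:bern}\,b) with the logistic and Huber losses, are in \cite[Section~6]{CLL}.

Grant Assumption~\ref{a:bern}\,b), and let $K\le\min(W^2,N/32)$. Theorem~\ref{th:sg} then gives the squared error $O(W^2/N)$ with
\[
Q=\big\lceil(10N)^4\exp\big(K^2\log(eN/K)/N\big)\big\rceil
\]
calls. This is polynomial for $K\le\sqrt N$ and subexponential in $K$ for $K=o(N)$. No condition of the form $N\gtrsim s^2$ is needed.

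\section{Conclusion}

The minmax MOM guarantee holds for every norm, but no generic method can deliver it with polynomially many convex programs. The exact price depends on the tails of the design, and a simple filter pays no more than this price. Three questions remain open. The first is the trade-off when the complexity of $T$ is much smaller than $\sqrt K$, since our bounds then depend on $K$ alone. The second is the trade-off for designs between the two regimes considered here. The third is the role of an unknown covariance when $\log Q$ is much smaller than $K$.

\section{Proof of Theorems~\ref{th:two} and~\ref{th:sg}}\label{sec:pup}

Write $x_i(h)=\inr{X_i,h}$ and $x_i^\circ(h)=\inr{X_i^\circ,h}$. Note that $R\ge\sqrt{NK}\ge K$. We say that $w\in[0,1]^N$ is \textbf{$D$-resilient} if
\[
\sum_{i\in S}w_i|x_i(h)|\le D\qquad\text{for all }h\in T\text{ and all }S\text{ with }|S|\le K.
\]
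We first show that resilient weights suffice, and then that the filter finds such weights.

\subsection{Resilient weights suffice}

Let $a=r^2/A$, so that $\lambda\rho=a/2$, and let
\[
F(h)=P\cL_{t^*+h}+\lambda(\|t^*+h\|-\|t^*\|).
\]
If $\|h\|=\rho$ and $|h|\le r$, Assumption~\ref{a:bern}\,a) gives $\|t^*+h\|-\|t^*\|\ge\inr{z,h}-2\|v-t^*\|\ge7\rho/10$. If $\|h\|\le\rho$ and $|h|=r$, Assumption~\ref{a:bern}\,b) gives $F(h)\ge a/2$. Therefore
\begin{equation}\label{eq:bd}
F(h)\ge7a/20\qquad\text{on the boundary of }rT.
\end{equation}

\begin{Proposition}\label{p:res}
Grant Assumptions~\ref{a:data}--\ref{a:rad} and let $K\le N/32$. With probability at least $1-2e^{-4K}$, the following holds for all $w$ and $D$. If $w$ is $D$-resilient, $\sum_i(1-w_i)\le16K$ and $r\ge CAL(D+R)/N$, then every minimizer of $P_w\ell_t+\lambda\|t\|$ satisfies \eqref{eq:goal}.
\end{Proposition}

\begin{proof}
Let $\tau_0=R/K$, so that $N/\tau_0\le R$. Let $(\varphi_z)$ be a family of $1$-Lipschitz functions which vanish at $0$ and are bounded by $\tau_0$. By symmetrization, contraction and Talagrand's concentration inequality \cite[Chapters~11 and~12]{BLM}, with probability at least $1-e^{-4K}$,
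\begin{equation}\label{eq:tal}
\sup_{h\in T}\Big|\sum_{i}\Big(\varphi_{Z_i^\circ}(x_i^\circ(h))-\E\varphi_{Z}(\inr{X,h})\Big)\Big|\le C\big(R+\sqrt{NK}+\tau_0K\big)\le CR .
\end{equation}
We apply this twice, using the inequality $(|x|-b)_+\le x^2/(4b)$.

First take $\varphi(x)=\min\{(|x|-\tau_0/2)_+,\tau_0/2\}$, whose expectation is at most $1/(2\tau_0)$. It follows that, for every $h\in T$, at most $CR/\tau_0=CK$ indices satisfy $|x_i^\circ(h)|>\tau_0$.

Next let $g_h=\cL_{t^*+rh}/(Lr)$. Given $Z$, this is a $1$-Lipschitz function of $\inr{X,h}$ which vanishes at $0$. Let $\bar g_h$ be its truncation to $[-\tau_0,\tau_0]$. By \eqref{eq:tal}, $|\sum_i\bar g_h(Z_i^\circ)-NP\bar g_h|\le CR$ for all $h\in T$.

Fix $h\in T$. Let $S$ contain the replaced indices and those with $|x_i^\circ(h)|>\tau_0$. Then $|S|\le CK$, and $g_h(Z_i)=\bar g_h(Z_i^\circ)$ outside $S$. Splitting $S$ into sets of size at most $K$, we get
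\[
\Big|\sum_iw_ig_h(Z_i)-\sum_i\bar g_h(Z_i^\circ)\Big|\le\sum_{i\in S}w_i|x_i(h)|+\tau_0|S|+16K\tau_0\le C(D+R).
\]
Since $|Pg_h|\le1$, we also have $|(\sum_iw_i)Pg_h-NP\bar g_h|\le16K+N/(4\tau_0)\le CR$. As $\sum_iw_i\ge N/2$, we conclude that
\[
\sup_{h\in rT}|(P_w-P)\cL_{t^*+h}|\le CLr(D+R)/N\le a/4 .
\]
The function $F(h)+(P_w-P)\cL_{t^*+h}$ is convex, vanishes at $0$, and is positive on the boundary of $rT$ by \eqref{eq:bd}. Its minimizers $\hat t-t^*$ thus lie in $rT$, and they satisfy $P\cL_{\hat t}\le a/4+\lambda\rho\le a$.
\end{proof}

\subsection{Deterministic argument}

\begin{Lemma}\label{l:prox}
In step 1 of the filter, if $\sup_{h\in T}\inr{z,h}\ge10B$, then $\inr{z,\hat h}\ge5B$.
\end{Lemma}

\begin{proof}
Let $\mu=5Br/\rho$. By optimality of $v$, $\inr{z-v,h}\le\mu\|h\|$ for all $h$, with equality at $h=v$. For $h\in T$ this gives $\inr{z,h}\le|v|+5B$, so $|v|\ge5B$. Hence
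$\inr{z,v}=|v|^2+\mu\|v\|\ge5B\max(|v|,r\|v\|/\rho)$.
\end{proof}

\begin{Lemma}\label{l:filter}
Fix the data. Suppose that a set of indices $G$ satisfies $|G^c|\le8K$ and
\begin{equation}\label{eq:good}
\sum_{i\in G\cap I}(|x_i(h)|-\tau)_+\le B\qquad\text{for all }h\in T\text{ and }|I|=n .
\end{equation}
Then $\sum_i(1-w_i)\le16K$ at all times. Suppose in addition that, whenever $w$ is not $D$-resilient, the next round updates the weights with probability at least $q$, where $(Q-1)q\ge32K$. Then the final weights are $D$-resilient with probability at least $1-e^{-4K}$.
\end{Lemma}

\begin{proof}
An update removes a weight at most $B/e_{\max}$ from $G$, and more than $B/e_{\max}$ from $G^c$. The total weight removed is therefore at most $2|G^c|\le16K$. Each update sets a new weight to zero, so there are at most $16K$ updates.

Weights only decrease, so resilience is never lost. If the final weights are not resilient, then each of the $Q-1$ rounds had a conditional probability at least $q$ of an update, and yet at most $16K$ updates took place. By the Chernoff bound for the binomial distribution, this has probability at most $e^{-(Q-1)q/8}\le e^{-4K}$.
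\end{proof}

\subsection{Control of the stochastic event under two moments}

Here $n=N$, $\tau=R/K$ and $B=16R$. For a set of indices $U$, let
\[
\Psi(U)=\sup_{h\in T}\sum_{i\in U}(|x_i^\circ(h)|-\tau)_++\E_\sigma\sup_{h\in T}\sum_{i\in U}\sigma_ix_i^\circ(h).
\]
This set function is nondecreasing and subadditive. By symmetrization and contraction,
\[
\E\Psi(\{1,\dots,N\})\le N/(4\tau)+2R+R\le4R .
\]
So the set $\Omega_0$ of samples with $\Psi(\{1,\dots,N\})\le8R$ has probability at least $1/2$.

We use Talagrand's inequality for control by two points \cite[Theorem~3.1.1]{Tal}. It says that, except with probability $2^{-k}\Prob(\Omega_0)^{-2}$, there are two samples in $\Omega_0$ such that all but fewer than $k$ of the $Z_i^\circ$ agree with the $i$-th entry of one of them. Take $k=7K$, and discard the replaced indices as well. With probability at least $1-4\cdot2^{-7K}$, we obtain a set $G$ of unmodified points with $|G^c|\le8K$ and $\Psi(G)\le16R$. In particular, \eqref{eq:good} holds.

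Let $m=\min\{K,\lfloor(\log Q)/8\rfloor\}$, which is at least $1$, and let $D=1600R\sqrt{K/m}$. Suppose that $w$ is not $D$-resilient, as witnessed by $h$ and $S$. The indices of $S\cap G$ contribute at most $K\tau+16R=17R$. Hence the numbers $y_i=w_ix_i(h)$ satisfy
\[
\sum_{i\in G^c}|y_i|\ge D-17R.
\]

Split $G^c$ into $m$ groups of size at most $16K/m$. On a group $U$, the Paley--Zygmund inequality shows that, with probability at least $3/32$,
\[
\sum_{i\in U}\sigma_iy_i\ge\frac12\Big(\sum_{i\in U}y_i^2\Big)^{1/2}\ge\frac18\sqrt{\frac mK}\sum_{i\in U}|y_i| .
\]
By contraction and Markov's inequality, with probability at least $1/2$,
\[
\sup_{h'\in T}\Big|\sum_{i\in G}\sigma_iw_ix_i(h')\Big|\le32R .
\]
These $m+1$ events involve disjoint sets of signs. They hold together with probability at least $q=(3/32)^m/2\ge e^{-4m}\ge Q^{-1/2}$. When they do,
\[
\inr{z,h}\ge\tfrac18\sqrt{m/K}\,(D-17R)-32R\ge160R=10B .
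\]
Lemma~\ref{l:prox} gives $\inr{z,\hat h}\ge80R$, so that $\sum_{i\in G^c}w_i|x_i(\hat h)|\ge48R$. Then $\sum_iw_ie_i\ge48R-8K\tau=40R>2B$, and the weights are updated.

Since $Q\ge(60K)^2$, we have $(Q-1)q\ge32K$ and Lemma~\ref{l:filter} applies. Moreover, $D\le CR\sqrt{1+K/\log Q}$. Proposition~\ref{p:res} now proves Theorem~\ref{th:two}, with failure probability at most $3e^{-4K}+4\cdot2^{-7K}\le e^{-K}$.\qed

\subsection{Control of the stochastic event in the subgaussian case}

Fix a set $I$ of size $n$ and a choice of signs on it. The process $h\mapsto\sum_{i\in I}\pm x_i^\circ(h)$ has mean at most $n$ on $T$. After centering, it has subgaussian increments with constant $CL_0\sqrt n$. By generic chaining and the majorizing measure theorem \cite[Sections~8.5 and~8.6]{Ver}, its supremum on $T$ is at most $n+CL_0\sqrt n(W+\sqrt x)$ with probability at least $1-2e^{-x}$.

Take $x=n\log(2eN/n)+5K$, use a union bound over the at most $(2eN/n)^n$ signed sets, and recall that $\sqrt K\le W$. If $C_0$ is large enough, then with probability at least $1-e^{-4K}$, \eqref{eq:good} holds with $\tau=0$ for the set $G$ of unmodified points.

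Let $D=20KB/n$. Suppose that $w$ is not $D$-resilient. There are then $h\in T$ and a set $S$ of size exactly $K$ such that $\Sigma=\sum_{i\in S}w_i|x_i(h)|>D$. Consider three successive events.
\begin{itemize}
\item The batch $I$ is contained in $S$. This has probability $\binom Kn/\binom Nn\ge(K/(eN))^n$.
\item The sum $\sum_{i\in I}w_i|x_i(h)|$ is at least $n\Sigma/(2K)$. Given the first event, this sum has mean $n\Sigma/K$ and is at most $\Sigma$, so the conditional probability is at least $1/(2K)$.
\item On $I$, the signs $\sigma_i$ agree with those of $x_i(h)$. The conditional probability is at least $2^{-n}$.
\end{itemize}
When the three events hold, $\inr{z,h}\ge10B$. Lemma~\ref{l:prox} then gives $\sum_iw_ie_i\ge\inr{z,\hat h}\ge5B$, and the weights are updated. By the choice of $n$, this has probability at least $q=Q^{-1/2}/(2K)$. Since $Q\ge(10N)^4$, we have $n\ge1$ and $(Q-1)q\ge32K$. So Lemma~\ref{l:filter} applies.

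Finally, $\log(2eN/n)\le2N/K+K/n$ and $K\le W^2$. Therefore
\[
D\le CL_0\Big(\frac{KW}{\sqrt n}+\sqrt{NK}\Big)\le CL_0R\Big(1+\frac{K^2}{Nn}\Big)^{1/2}\le CL_0R\Big(1+\frac{K^2\log(eN/K)}{N\log Q}\Big)^{1/2}.
\]
Proposition~\ref{p:res} proves Theorem~\ref{th:sg}, with failure probability at most $4e^{-4K}\le e^{-K}$.\qed

\section{Proof of Theorem~\ref{th:br}}

We keep the notations $a$ and $F$ of Section~\ref{sec:pup}, and set $F_k(h)=f_k(t^*+h)-f_k(t^*)$. Let $\Omega$ be the following event: for every $s\in\{1,3,\dots,3^J\}$ and every $h\in srT$, at least $4M/5$ blocks satisfy
\begin{equation}\label{eq:blk}
|F_k(h)-F(h)|\le as/20 .
\end{equation}

\subsection{Deterministic argument}

Let $\gamma(h)=\max(\|h\|/\rho,|h|/r)$ be the gauge of $rT$, and work on $\Omega$. Each $F_k$ is convex and vanishes at $0$. If $\gamma(h')\ge1$, we apply \eqref{eq:bd} and \eqref{eq:blk} with $s=1$ to $h'/\gamma(h')$ and obtain
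\begin{equation}\label{eq:far}
F_k(h')\ge\tfrac3{10}\,a\,\gamma(h')\qquad\text{on at least }4M/5\text{ blocks.}
\end{equation}

Suppose that $h=t_j-t^*$ lies in $srT$, and let $h'=t_{j+1}-t^*$. Choosing $t=t^*$ shows that the maximum in \eqref{eq:br} is at least $F(h)-as/20$. Hence $F_k(h')\le F_k(h)-F(h)+as/20$ on at least $4M/5$ blocks. With \eqref{eq:blk}, this gives
\begin{equation}\label{eq:near}
F_k(h')\le as/10\qquad\text{on at least }3M/5\text{ blocks.}
\end{equation}
Comparing \eqref{eq:far} and \eqref{eq:near} on a common block yields $\gamma(h')\le\max(1,s/3)$. By induction, $t_J-t^*$ and $t_{J+1}-t^*$ lie in $rT$. In the last step $s=1$, and \eqref{eq:near} together with \eqref{eq:blk} at $h'$ gives $F(h')\le3a/20$. Thus $P\cL_{\hat t}\le3a/20+\lambda\rho\le a$.

\subsection{Control of the stochastic event}

This is the usual MOM argument \cite{LMreg,CLL}. Fix $s$, and let $n=\lfloor N/M\rfloor\ge N/(2M)$. For $h\in T$, define on the clean sample
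\[
U_k(h)=(P_{\cB_k}-P)\cL_{t^*+srh}/(Lsr),
\]
which has variance at most $1/n$. For $\nu>0$, let $\psi(x)=\min\{(|x|/\nu-1)_+,1\}$. Chebyshev's inequality and two uses of symmetrization and contraction give
\[
\E\sup_{h\in T}\sum_{k\le M}\psi(U_k(h))\le\frac M{n\nu^2}+\frac{4R}{n\nu}\le\frac M{20}\qquad\text{for }\nu=C\,\frac{W+\sqrt M}{\sqrt N}.
\]
By the bounded differences inequality, the supremum is at most $M/10$ with probability at least $1-e^{-M/200}$. At most $K\le M/10$ blocks contain a replaced point. So, for every $h\in T$, at least $4M/5$ blocks are unmodified and satisfy $|U_k(h)|\le2\nu$.

The condition on $r$ ensures that $2\nu Lr\le a/20$, which gives \eqref{eq:blk}. A union bound over $s$ yields $\Prob(\Omega^c)\le(J+1)e^{-M/200}\le e^{-K}$. The number of calls is at most $(J+1)2^M$.\qed

\section{Proof of Theorems~\ref{th:lowsg} and~\ref{th:lowtwo}}\label{sec:plow}

The hypotheses imply $\log2\le cK\le cW^2\le c^2N$. By taking $c$ small, we may thus assume that $K$, $W$ and $N$ exceed any given absolute constant.

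\subsection{Norms with a hidden atom}

Let $\|\cdot\|_0$ be a norm with $\|\cdot\|_0\ge400|\cdot|$, and let $\|\cdot\|_0^*$ be its dual norm. For $u\in\R^p$ with $1\le|u|\le\sqrt2$, define
\[
\|t\|_u=\inf_{s\in\R}\big\{|s|+\|t-su\|_0\big\},\qquad\text{so that}\qquad\|z\|_u^*=\max\big(\|z\|_0^*,|\inr{z,u}|\big).
\]
In both constructions the norm is $\|\cdot\|_u$, and $t^*=\alpha u$ for some $\alpha>0$. When $\rho=20r$,
\begin{equation}\label{eq:supp}
\sup_{h\in T}\inr{z,h}\le20\big(\|z\|_0^*+|\inr{z,u}|\big).
\end{equation}

\begin{Lemma}\label{l:se}
Assumption~\ref{a:bern}\,a) holds for $\|\cdot\|_u$ and $t^*=\alpha u$, for every $r>0$ and $\rho=20r$.
\end{Lemma}

\begin{proof}
We have $\|\alpha u\|_u=\alpha$. For $\varepsilon>0$,
\[
\|\alpha u+\varepsilon h\|_u\ge\alpha+\varepsilon\inf_s\{s+\|h-su\|_0\}.
\]
The directional derivative of a norm is the maximum of $\inr{z,h}$ over its subdifferential. It is therefore enough to show that the infimum is at least $16r$ when $\|h\|_u=20r$ and $|h|\le r$. If $s\ge-2r$, then $s+\|h-su\|_0\ge\|h\|_u-4r=16r$. If $s<-2r$, then $|h-su|\ge|s|/2$, and $s+\|h-su\|_0\ge199|s|\ge16r$.
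\end{proof}

Fix a solver for $\|\cdot\|_0$ and run the algorithm with it. We call this the \emph{reference run}. It produces certificates $z_1,\dots,z_Q$ with $\|z_j\|_0^*\le1$, and an output lying on a ray $\R_+\theta$ with $|\theta|=1$. These are functions of the data and of the internal randomness only. Let
\[
\mathrm{Hit}=\Big\{\max_{j\le Q}|\inr{z_j,u}|>1\Big\}\cup\big\{\inr{\theta,u}\ge1/2\big\}.
\]

\begin{Lemma}\label{l:hit}
There is a solver for $\|\cdot\|_u$ with which, outside $\mathrm{Hit}$, the output satisfies $|\hat t-\alpha u|\ge\alpha/2$.
\end{Lemma}

\begin{proof}
Let $(t,z)$ be the answer to a call for the norm $\|\cdot\|_0$, and suppose that $|\inr{z,u}|\le1$. Then $\|z\|_u^*\le1$ and $\inr{z,t}=\|t\|_0\ge\|t\|_u$. So $z\in\partial\|\cdot\|_u(t)$, and $(t,z)$ is also a valid answer for $\|\cdot\|_u$. Choose a solver which returns this answer whenever it is valid. Outside $\mathrm{Hit}$, the algorithm then follows the reference run. The distance from $\alpha u$ to $\R_+\theta$ is at least $\alpha(|u|^2-1/4)^{1/2}\ge\alpha/2$.
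\end{proof}

It remains to draw $u$ and the data in such a way that $\mathrm{Hit}$ is unlikely. Below, $c_1$ is a small absolute constant, and the constant $c$ in the hypotheses is chosen after it.

\subsection{Proof of Theorem~\ref{th:lowsg}}

\paragraph{The instance.} Let
\[
\delta=\frac W{40\sqrt p},\qquad\|t\|_0=\frac{|t|}\delta,\qquad\varepsilon=\frac K{20N},\qquad\alpha^2=\min\Big\{1,\ \frac{c_1W^2\varepsilon^2\log(1/\varepsilon)}{\log Q}\Big\}.
\]
Let $|u|=1$, let $X$ be standard Gaussian, and let $\Prob(Y=y\mid X)=\phi(y\alpha\inr{X,u})$ for $y=\pm1$, where $\phi(x)=1/(1+e^{-x})$. For the logistic loss, $t^*=\alpha u$.

For $|t|\le2$ and $|h|=1$, the Hessian of the risk at $t$ satisfies
\[
\E\,\phi'(\inr{X,t})\inr{X,h}^2\ge\phi'(8)\Big(1-\sqrt{3\,\Prob(|\inr{X,t}|>8)}\Big)\ge\phi'(8)/2.
\]
This gives the Bernstein condition for all $h$ with $|h|\le1$. By \eqref{eq:supp}, the Gaussian mean width of $T$ is at most $20(\delta\sqrt p+1)\le W$. It equals the normalized Rademacher complexity because $X$ is Gaussian. With Lemma~\ref{l:se}, the instance is $W$-admissible.

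\paragraph{The outliers.} The label $Y$ is uniform. Given $Y$, the variable $\inr{X,u}$ has a density at most twice the standard Gaussian one, and mean $\bar bY$ with $0\le\bar b\le\alpha/2$. Draw independent Bernoulli variables $\eta_i$ of mean $\varepsilon$. Keep the labels and set
\[
X_i=X_i^\circ-\frac{\bar b\,Y_i\eta_i}\varepsilon\,u .
\]
More than $K$ points are modified with probability at most $0.05$. In that case the adversary leaves the sample unchanged. We ignore this event now and add its probability at the end.

Let $b_i=\inr{X_i,u}$. Given the labels, the $b_i$ are independent and \emph{centered}. By the Kearns--Saul inequality \cite{KS}, $\eta_i-\varepsilon$ is subgaussian with variance factor at most $1/\log(1/\varepsilon)$. So each $b_i$ is conditionally subgaussian with variance factor
\begin{equation}\label{eq:beta}
\beta^2=C\Big(1+\frac{\alpha^2}{\varepsilon^2\log(1/\varepsilon)}\Big)\le\frac{2Cc_1W^2}{\log Q},
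\end{equation}
where we used $\log Q\le c_1W^2$. Moreover, $\E|b|^2\le CN/\varepsilon\le CN^2$.

\paragraph{The data do not reveal $b$.} Draw $u$ uniformly on the sphere, and let $\mathbb X$ be the $N\times p$ matrix of inputs. Its Gram matrix is $\Gamma=\Gamma_0+bb^\top$, where $\Gamma_0$ is a Wishart matrix with $p-1$ degrees of freedom, independent of $b$ and of the labels. By rotation invariance, given $\Gamma$, $b$ and the labels, the pair $(\mathbb X,u)$ is distributed as
\begin{equation}\label{eq:kernel}
\mathbb X=\Gamma^{1/2}O,\qquad u=\mathbb X^\top\Gamma^{-1}b+(1-b^\top\Gamma^{-1}b)_+^{1/2}\,\zeta .
\end{equation}
Here $O$ is a uniform matrix with orthonormal rows and $\zeta$ is uniform on the unit sphere of $\ker\mathbb X$. Define a surrogate law by using $\Gamma_0$ in place of $\Gamma$ in \eqref{eq:kernel}.

To compare the two laws, condition on $b$ and choose an orthonormal basis of $\R^N$ whose last vector is parallel to $b$. In this basis, the Schur complement of $\Gamma_0$ at the last diagonal entry has law $\chi^2_{p-N}$ and is independent of the other entries. Adding $bb^\top$ only shifts this variable by $|b|^2$. The $\chi^2_{p-N}$ density is unimodal and bounded by $(p-N)^{-1/2}$. Hence the total variation distance between the two laws is at most $\E|b|^2/\sqrt{p-N}\le0.01$.

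\paragraph{The probability of a hit.} Work under the surrogate law. Given the data, $b$ then has its conditional law given the labels. With probability at least $0.99$, the smallest eigenvalue of $\Gamma_0$ is at least $p/4$ \cite[Section~4.6]{Ver}, and this event is determined by the data. On it, every unit vector $\vartheta$ satisfies $|\Gamma_0^{-1}\mathbb X\vartheta|\le2/\sqrt p$. By \eqref{eq:kernel}, \eqref{eq:beta} and concentration on the sphere,
\[
\Prob\big(|\inr{\vartheta,u}|>\delta\mid\text{data}\big)\le4\exp\Big(-\frac{\delta^2p}{C\beta^2}\Big)\le\frac1{100Q},
\]
provided that $c_1$ is small enough. The certificates satisfy $|z_j|\le1/\delta$, and $\delta<1/2$. We apply the last bound to the directions of $z_1,\dots,z_Q$ and to $\theta$. This shows that $\mathrm{Hit}$ has surrogate probability at most $0.03$.

By Lemma~\ref{l:hit}, $|\hat t-t^*|\ge\alpha/2$ with probability at least $1-0.03-0.01-0.05\ge0.9$. This holds on average over $u$, hence for some $u$.\qed

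\begin{proof}[Proof of Corollary~\ref{cor:fail}]
If $K=W^2$ and $\log Q\le cK^3/N^2$, then $\alpha=1$ in the construction above. The algorithm makes only proximal calls, whose answers are unique. The algorithm, the model and the adversary are equivariant, so the probability that $|\hat t-u|\ge1/2$ does not depend on the unit vector $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lowtwo}}

\paragraph{Parameters.} Let $k=K/20$ in case (i) and $k=K/(20H)$ in case (ii). In both cases $\log Q\le c_1k$, and in particular $k\ge1$. Set
\[
\varepsilon=\frac kN,\qquad\alpha^2=\min\Big\{\frac1{16},\ \frac{c_1W^2\varepsilon}{\log Q}\Big\},\qquad\Lambda=\frac{\alpha(1-\varepsilon)}\varepsilon .
\]
Since $K\le W^2\le N/32$, we have $\alpha^2\ge20\varepsilon$. It follows that $1/\varepsilon\le\Lambda^2\le N^2$. Let $\pi_0=\min\{\Lambda^{-2},1/(100N)\}$ in case (i) and $\pi_0=\Lambda^{-2}$ in case (ii). Choose $\pi\in[\pi_0/2,\pi_0]$ such that $\pi p$ is an integer. Then $\pi\le\varepsilon$ and $\pi p\ge100N^2$.

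\paragraph{The instance.} Let $R'=R/100$. Let $\|t\|_0$ be $\sqrt p/R'$ times the sum of the $N$ largest absolute coordinates of $t$. Its dual norm is given by
\[
\|\sqrt p\,y\|_0^*=R'\max\big(|y|_\infty,|y|_1/N\big).
\]
If this sum of $N$ coordinates equals $s$, then $|t|^2\le s^2+p(s/N)^2\le2ps^2/N^2$. Thus $|t|\le\sqrt2R'\|t\|_0/N\le\|t\|_0/400$.

Let $b\in\R^p$ have $\pi p$ \emph{large} coordinates equal to $\pm\Lambda$, the others being \emph{small} and equal to $\pm1$. Let $u=b/\sqrt p$, so that $1\le|u|^2\le2$. Define the distribution $P_b$ as follows. Draw $j$ uniformly in $\{1,\dots,p\}$, and let $X$ be $\sqrt p$ times the $j$-th coordinate vector. This design is isotropic and $\inr{X,u}=b_j$.
\begin{itemize}
\item If $j$ is small, $Y\in\{-1,1\}$ has mean $\alpha b_j$.
\item If $j$ is large, $Y-\alpha b_j$ is uniform on $\{0,\pm(\alpha\Lambda+1)\}$. In particular, $Y=-\sign(b_j)$ with probability $1/3$.
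\end{itemize}
In both cases the conditional Huber risk has the unique minimizer $\alpha b_j$. So $t^*=\alpha u$.

We check that the instance is admissible. Write $\sum_i\sigma_iX_i^\circ=\sqrt p\,y$. Then $|y|_1\le N$, and $|y|_\infty=1$ unless two inputs coincide, which has probability at most $N^2/p$. By \eqref{eq:supp}, the Rademacher complexity is at most $20(2R'+2\sqrt N)\le R$.

For the Bernstein condition, let $|h|=r\le1/2$ and $\|h\|_u\le40r$. Then $h=su+h'$ with $|h'|\le r/10$, and hence $0.6r\le|s|\le1.1r$. With probability at least $1-1/9-\pi\ge1/2$, the coordinate $j$ is small and $|\inr{X,h'}|\le0.3r$. In that case $0.3r\le|\inr{X,h}|\le1.4r$. The residuals at $t^*$ and $t^*+h$ then lie in the quadratic zone $[-2,2]$ of the loss, and the conditional excess risk is at least $0.045r^2$. The conditional excess risk is always nonnegative, so the condition holds with $A=50$. With Lemma~\ref{l:se}, the instance is $W$-admissible.

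\paragraph{A tilted distribution.} Let $P_b^{\rm small}$ be $P_b$ conditioned on $j$ being small. Let $P_b^{\rm bad}$ be $P_b$ conditioned on $j$ being large and $Y=-\sign(b_j)$. Set
\[
\widetilde P_b=(1-\varepsilon)P_b^{\rm small}+\varepsilon P_b^{\rm bad}.
\]
Draw $b$ with a uniform set of large coordinates and independent uniform signs. We claim that, for data drawn from $\widetilde P_b^{\otimes N}$,
\begin{equation}\label{eq:claim}
\Prob(\mathrm{Hit})\le0.03 .
\end{equation}

At a cost of at most $N^2/(\pi p)\le0.01$ in total variation, we may draw the coordinates $j_1,\dots,j_N$ without replacement within each of the two types. Then $(j_1,\dots,j_N)$ is a uniform list of distinct indices, the labels are uniform signs, and both are independent of the types of the rows. Given the data, the law of $b$ is therefore as follows.
\begin{itemize}
\item The observed coordinates $b_{j_i}$ are independent. With probability $\varepsilon$, $b_{j_i}=-\Lambda Y_i$. Otherwise $b_{j_i}$ is a sign with mean $\alpha Y_i$. By the choice of $\Lambda$, they are \emph{centered}. Their variance is at most $1+\varepsilon\Lambda^2\le2\varepsilon\Lambda^2$.
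\item Given the observed coordinates, the others have independent uniform signs. Any $d$ of them are all large with probability at most $(\pi p/(p-N))^d\le(2\varepsilon)^d$.
\end{itemize}
Let $|y|_\infty\le1$ and $|y|_1\le N$, so that $|y|^2\le N$, and let $|\xi|\le1/\Lambda$. For $|x|\le1$ we have $e^x\le1+x+x^2$ and $\cosh x\le1+x^2$. An observed coordinate $j$ thus contributes a factor at most $\exp(2\varepsilon\Lambda^2\xi^2y_j^2)$ to the conditional expectation of $e^{\xi\inr{y,b}}$. The unobserved coordinates contribute at most
\[
\prod_j(1+\xi^2y_j^2)\ \E\prod_j\big(1+\xi^2y_j^2\Lambda^2\mathbf 1_{\{j\text{ large}\}}\big)\le\exp\Big(3\varepsilon\Lambda^2\xi^2\sum_jy_j^2\Big),
\]
where $j$ runs over these coordinates and the second product is bounded by expanding it. Hence
\[
\E\big[e^{\xi\inr{y,b}}\mid\text{data}\big]\le\exp(3k\Lambda^2\xi^2).
\]
Let $m=\log(200Q)$, so that $m\le9\log Q\le k$. Taking $\xi=\pm\sqrt{m/k}/\Lambda$ gives
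\[
\Prob\big(|\inr{y,b}|>4\Lambda\sqrt{km}\mid\text{data}\big)\le2e^{-m}=\frac1{100Q}.
\]
Now $\Lambda^2k\le\alpha^2N/\varepsilon\le c_1R^2/\log Q$, so $4\Lambda\sqrt{km}\le R'$ when $c_1$ is small. Every certificate has the form $z=\sqrt p\,y/R'$ with $y$ as above, and $\inr{z,u}=\inr{y,b}/R'$. The $Q$ certificates therefore produce a hit with probability at most $0.01$.

Given the data, the coordinates of $b$ are centered and uncorrelated. For every unit vector $\theta$, the conditional second moment of $\inr{\theta,u}$ is thus at most $\Lambda^2/p$. So the output produces a hit with probability at most $4\Lambda^2/p\le0.01$. This proves \eqref{eq:claim}.

By Lemma~\ref{l:hit}, there is a vector $b$ for which the event $E=\{|\hat t-t^*|\ge\alpha/2\}$ has probability at least $0.97$ under $\widetilde P_b^{\otimes N}$. In both cases, $\alpha^2/4$ is at least the announced bound.

\paragraph{Case (i).} The adversary replaces each point, independently with probability $\varepsilon$, by a draw from $P_b^{\rm bad}$. It does nothing if this would affect more than $K$ points, which has probability at most $0.05$. The clean sample meets a large coordinate with probability at most $N\pi\le0.01$. So the law of the dataset is within $0.06$ of $\widetilde P_b^{\otimes N}$ in total variation, and $\Prob(E)\ge0.9$.

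\paragraph{Case (ii).} Since $\Lambda^{-2}/2\le\pi\le\varepsilon$, the Kullback--Leibler divergence satisfies
\[
N\,\mathrm{KL}(\widetilde P_b,P_b)\le k\log\frac{3\varepsilon}\pi\le k\log\frac{6\alpha^2}\varepsilon\le kH=\frac K{20}.
\]
Let $q$ be the probability of $E$ under $P_b^{\otimes N}$. The data processing inequality gives $0.97\log(1/q)-\log2\le K/20$. As $K\ge2$, it follows that $q\ge e^{-K/2}$.\qed

\end{document}
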